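# Exact compression of polynomial nets into random subspaces using the angle of training

Claude

*Autonomous unpublished manuscript*

## Introduction

Experiments such as those of Li et al. 2018 and Lotfi et al. 2022 show that large nets can often be trained inside a small random subspace, and that this leads to non-vacuous risk bounds. Mukherjee et al. study a different statistic: how far the weights turn and move from their initial value. Their PAC-Bayesian bound can use it only when the trained net tolerates weight noise. Here we prove that for models which are polynomial in their weights and start from Gaussian weights, the movement of training controls the subspace dimension. No noise tolerance, margin, norm bound or convexity is needed.

Take $M$ polynomials of degree at most $q$ in $P$ weights, and measure distances in units of the initial standard deviation. Our main result, Theorem (3), says that with high probability *every* sign pattern which occurs within distance $D$ of the initialization also occurs *exactly* in the span of the initialization and

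$$J=O\big(q^2D^2+(qDM)^{2/3}+\log(1/\delta)\big)$$

random directions, where $\delta$ is the failure probability. This does not depend on $P$, and for $q\ge2$ the first two terms are necessary. For a homogeneous net which turns by an acute angle $\theta$, one can take $D^2=2P\sin^2\theta$. We draw three consequences.

- The smallest dimension at which a random subspace reaches a given level of a polynomial loss is the squared distance to that level, up to a factor $O(q^2)$ and an additive constant. This is a converse to Gordon's escape theorem for non-convex polynomial sublevel sets.
- Every polynomial classifier near the initialization can be compressed into one data-independent subspace without changing any training prediction. This yields risk bounds for deterministic nets.
- For fixed-depth nets with analytic activations such as tanh or GELU, and with bounded pre-activations, the training loss is matched to accuracy $\varepsilon$ in a dimension which is polylogarithmic in $P$ and $1/\varepsilon$.

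We also show that the exact compression statement is false for ReLU nets.

## Notation

The initial weight vector is $B\sim\mathcal N(0,I_P)$. Every non-degenerate Gaussian initialization takes this form after an affine change of coordinates, which preserves degrees. Let $W$ be an independent $P\times J$ standard Gaussian matrix, with $J\ge1$, and put $Z=[B,W]$. Points of the unit sphere $\mathbb S^J\subset\mathbb R^{J+1}$ are written $\zeta=(\zeta_0,\zeta')$, so that $Ze_0=B$. For $D>0$ define

$$\mathrm{Ball}(D)=\{w:\|w-B\|\le D\},\qquad \mathrm{Cap}(D)=\{\zeta\in\mathbb S^J:\|\zeta-e_0\|\le 4D/\sqrt J\}.$$

A real-valued net $f_w$ has *degree* $q\ge1$ if $w\mapsto f_w(\mathbf x)$ is a polynomial of degree at most $q$ for each input $\mathbf x$. A depth-$d$ net with activations of degree $r$ has $q=1+r+\dots+r^{d-1}$.

Signs take values in $\{-1,0,1\}$. The standard Gaussian density on $\mathbb R^n$ is $\varphi_n$. The letters $C,C',c$ denote positive absolute constants. The main proof uses two standard facts.

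**Kac–Rice formula** (Azaïs and Wschebor 2009, Theorem 6.2 and Proposition 6.5, applied in charts). Let $F$ be a smooth map from an $n$-dimensional Riemannian manifold to $\mathbb R^n$ which depends affinely on a Gaussian vector. Suppose that each $F(t)$ has a density $\rho_t$. Then almost surely all zeros of $F$ are non-degenerate, and the expected number of zeros in a Borel set is the integral over that set of

$$\rho_t(0)\,\mathbb E\big[\,|\det dF(t)|\;\big|\;F(t)=0\big].$$

**Bihomogeneous Bézout bound** (Morgan and Sommese 1987). A system of $n_1+n_2$ equations of bidegrees $(d_i,e_i)$ on $\mathbb{CP}^{n_1}\times\mathbb{CP}^{n_2}$ has at most as many non-degenerate solutions as the coefficient of $s^{n_1}t^{n_2}$ in $\prod_i(d_is+e_it)$.

## Defining the Gaussian curvatures of a manifold

Let $X\subset\mathbb R^P$ be a smooth submanifold of codimension $k\ge1$. Its unit normal bundle

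$$\mathcal U=\{(w,\nu):w\in X,\ \nu\perp T_wX,\ \|\nu\|=1\}$$

has dimension $P-1$. Send a tangent vector $(\dot w,\dot\nu)$ to $v=\dot w+\dot\nu^{N}$, where $\dot\nu^N$ is the part of $\dot\nu$ normal to $X$. This identifies the tangent space of $\mathcal U$ with $\nu^\perp$, and we give $\mathcal U$ the resulting metric. Thus

$$\dot w=Qv,\qquad \dot\nu=Hv$$

for linear operators $Q,H$ on $\nu^\perp$ which depend on $(w,\nu)$.

For a matrix $U$ with $j$ columns in $\nu^\perp$, a $j\times j$ matrix $T$ and $r\in\mathbb R$, set

$$\Phi_r(U,T)=\det\begin{pmatrix}T&U^\top H\\-U&Q+rH\end{pmatrix}.$$

Write $\alpha=\langle w,\nu\rangle$, and let $U_j$ have $j$ independent standard Gaussian columns in $\nu^\perp$. For $a\ge1$ define

$$\mathcal K_a(X)=\int_{\mathcal U}\varphi_P(w)\;\mathbb E\big|\Phi_0(U_{a-1},-\alpha I_{a-1})\big|.$$

These are absolute-value versions of the Gaussian Minkowski functionals of Taylor 2006. The next identity trades a displacement normal to $X$ for extra random directions. Its rank-one step is the one behind the mixed characteristic polynomials of Marcus et al. 2015.

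### Lemma (1)

*For all $U$, $T$ and $r$,*

$$e^{-\alpha r}\,\Phi_r(U,T)=\sum_{i\ge0}\frac{r^i}{i!}\;\mathbb E\,\Phi_0\big([U,U_i],\,T\oplus(-\alpha I_i)\big).$$

*Proof.* Let $\mathcal M$ be the matrix defining $\Phi_r(U,T)$. Append a column $u$ to $U$ and a diagonal entry $-\alpha$ to $T$. This borders $\mathcal M$ by the row $(0,u^\top H)$, the column $\binom{0}{-u}$ and the corner $-\alpha$. The new determinant is

$$-\alpha\det\mathcal M+(0,u^\top H)\operatorname{adj}(\mathcal M)\binom0u.$$

For standard Gaussian $u$, the second term has mean $\operatorname{tr}\big(\operatorname{adj}(\mathcal M)(0\oplus H)\big)$. By Jacobi's formula this is $\partial_r\det\mathcal M$.

Iterating, the $i$-th expectation in the lemma equals $(\partial_r-\alpha)^i\Phi_r(U,T)$ at $r=0$. This is the $i$-th derivative at $0$ of the entire function $e^{-\alpha r}\Phi_r(U,T)$. ∎

## Controlled curvature for sets cut out by polynomials

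### Theorem (1)

*Let $p_1,\dots,p_k$ have degree at most $q$. Suppose that their gradients are linearly independent everywhere on $X=\{p_1=\dots=p_k=0\}$. Then for all $a\ge1$,*

$$\mathcal K_a(X)\le\binom{a-1}{k-1}q^a\sqrt{a!}\,.$$

*Proof.* In this proof $Z$ has $a+1$ columns. For $\zeta\in\mathbb S^a$ with $(\zeta_0,\zeta_1)\ne0$, put

$$\omega=\frac{(-\zeta_1,\zeta_0,0,\dots,0)}{\sqrt{\zeta_0^2+\zeta_1^2}}.$$

Let the columns of $O=O(\zeta)$ be a local smooth orthonormal frame of $\{\zeta,\omega\}^\perp$. We count in two ways the number $N$ of zeros $(\zeta,w,\nu)$, with $(w,\nu)\in\mathcal U$, of

$$F=(F_1,F_2)=\big(w-Z\zeta,\;O^\top Z^\top\nu\big)\in\mathbb R^P\times\mathbb R^{a-1}.$$

The zeros do not depend on the choice of frame.

*The count by Kac–Rice.* The density of $F$ at $0$ is $\varphi_P(w)(2\pi)^{-(a-1)/2}$. Let $\gamma=\langle Z\omega,\nu\rangle$, and let $U$ be the projection of $ZO$ onto $\nu^\perp$. Then $\gamma$ and $U$ are standard Gaussian, and $\gamma,U,F$ are independent. At a zero we have $Z^\top\nu=\alpha\zeta+\gamma\omega$.

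Write $\dot\zeta=O\xi+s\omega$. At a zero the $\nu$-component of $dF_1$ is $-\gamma s$. Expanding the determinant along this row leaves the directions with $s=0$. In those directions $\dot\omega=0$. Differentiating $O^\top\zeta=0$ and $O^\top\omega=0$ then gives $\dot O^\top\zeta=-\xi$ and $\dot O^\top\omega=0$. Therefore

$$dF_2=-\alpha\xi+U^\top Hv,\qquad dF_1=-U\xi+Qv,$$

and $|\det dF|=|\gamma|\,|\Phi_0(U,-\alpha I_{a-1})|$. Hence

$$\mathbb EN=|\mathbb S^a|\,(2\pi)^{-(a-1)/2}\sqrt{2/\pi}\;\mathcal K_a(X)=\frac{4\,\mathcal K_a(X)}{\mathbb E|\gamma|^a}.\tag{1}$$

The last step uses $|\mathbb S^a|\int_0^\infty t^ae^{-t^2/2}dt=(2\pi)^{(a+1)/2}$.

*The count by Bézout.* Put $g_i(\zeta)=p_i(Z\zeta)$ and $g_\lambda=\sum_i\lambda_ig_i$. The pairs $\pm\nu$ correspond to points $[\lambda]\in\mathbb{RP}^{k-1}$ through $\nu\propto\sum_i\lambda_i\nabla p_i(w)$.

The map $\zeta^\perp\to\mathbb R^{a-1}$ which keeps coordinates $2,\dots,a$ has kernel $\mathbb R\omega$. So it equals $O^\top$ up to an invertible factor. After eliminating $w=Z\zeta$, the equation $F=0$ becomes

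$$\|\zeta\|^2=1,\qquad g_1=\dots=g_k=0,\qquad \partial_lg_\lambda-\zeta_l\big(\langle\zeta,\nabla g_\lambda\rangle-qg_\lambda\big)=0\quad(2\le l\le a).$$

The term $qg_\lambda$ vanishes by the earlier equations. We include it because Euler's identity then makes the bracket have degree at most $q-1$.

This passage only eliminates variables and multiplies the equations by smooth invertible matrices, so it preserves non-degeneracy. The system has $a+k$ equations in $(\zeta,[\lambda])$. Its Bézout number is the coefficient of $s^{a+1}t^{k-1}$ in $2s(qs)^k(qs+t)^{a-1}$, which is $2\binom{a-1}{k-1}q^a$. Allowing for the sign of $\nu$, almost surely $N\le4\binom{a-1}{k-1}q^a$.

Finally $\mathbb E|\gamma|^a\le\sqrt{a!}$, by induction from $\mathbb E|\gamma|^{a+2}=(a+1)\mathbb E|\gamma|^a$. Substituting in (1) proves the theorem. ∎

We next use these curvatures to show that a random sphere cannot come close to $X$ and then stall.

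## Ruling out "near misses" on a random sphere

Fix $D>0$ and put $\Lambda=J/(8D)$. Then

$$\mathrm{Cap}(D)=\{\zeta\in\mathbb S^J:\Lambda(1-\zeta_0)\le D\}.$$

A *near miss* of $X$ is a tuple $(\zeta,w,\nu,r)\in\mathrm{Cap}(D)\times\mathcal U\times(0,D]$ such that

1. $Z\zeta=w+r\nu$, and
2. $Z^\top\nu-\Lambda e_0$ is a multiple of $\zeta$.

These are the first-order conditions for minimizing $\|Z\zeta-w\|+\Lambda(1-\zeta_0)$ over $\mathbb S^J\times X$ at a point where $Z\zeta\neq w$.

### Theorem (2)

*If $J\ge16D^2$, then for any smooth $X$ of positive codimension the expected number of near misses is at most*

$$2e^{-0.3J}\sum_{a\ge1}\frac{(9D)^a}{a!}\,\mathcal K_a(X).$$

*Proof.* The hypothesis gives $D\le\Lambda/2$, so $\zeta_0\ge1/2$ on the cap. Let $O$ now be a smooth orthonormal frame of $\zeta^\perp$. Near misses are the zeros of

$$F=\big(w+r\nu-Z\zeta,\;O^\top(Z^\top\nu-\Lambda e_0)\big)\in\mathbb R^P\times\mathbb R^J.$$

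Since $\|O^\top e_0\|=\|\zeta'\|$, the density of $F$ at $0$ is

$$\varphi_P(w+r\nu)\,\varphi_J(\Lambda\zeta')\le\varphi_P(w)\,e^{-\alpha r}\,\varphi_J(\Lambda\zeta').$$

The projection $U$ of $ZO$ onto $\nu^\perp$ is standard Gaussian and independent of $F$.

At a zero, $Z^\top\nu-\Lambda e_0=(\alpha-b)\zeta$, where $b=\Lambda\zeta_0-r$ satisfies $|b|\le\Lambda$. The variation $\dot r$ appears only in the $\nu$-component of $dF_1$, with coefficient $1$. Writing $\dot\zeta=O\xi$, the remaining components are

$$dF_2=(b-\alpha)\xi+U^\top Hv,\qquad (dF_1)_{\nu^\perp}=-U\xi+(Q+rH)v.$$

So $|\det dF|=|\Phi_r(U,(b-\alpha)I_J)|$.

For each fixed $r$, apply Lemma (1) with $T=(b-\alpha)I_J$. Expand each resulting determinant in the $J$ diagonal occurrences of $b$. Choosing an occurrence deletes the matching column of $U$. This gives

$$e^{-\alpha r}\,\mathbb E|\Phi_r(U,(b-\alpha)I_J)|\le\sum_{i\ge0}\frac{r^i}{i!}\sum_{l=0}^J\binom Jl\Lambda^{J-l}\;\mathbb E\big|\Phi_0(U_{l+i},-\alpha I_{l+i})\big|.$$

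Insert this in the Kac–Rice formula, integrate over $\mathcal U$ and $r$, and use $\binom Jl\Lambda^{-l}\le(8D)^l/l!$. The expected number of near misses is at most

$$\Big(\Lambda^J\int_{\mathrm{Cap}(D)}\varphi_J(\Lambda\zeta')\,d\zeta\Big)\sum_{i,l\ge0}\frac{D^{i+1}(8D)^l}{(i+1)!\;l!}\,\mathcal K_{l+i+1}(X).$$

By the binomial theorem, the double sum is at most $\sum_{a\ge1}(9D)^a\mathcal K_a(X)/a!$.

On the cap we have $d\zeta=d\zeta'/\zeta_0\le2\,d\zeta'$ and $\Lambda^2\|\zeta'\|^2\le J/4$. So the first factor is at most

$$2\,\mathbb P[\chi_J^2\le J/4]\le2\,(e^{3/4}/4)^{J/2}\le2e^{-0.3J}.\qquad∎$$

## A new exact compression theorem

### Theorem (3)

*Fix polynomials $p_1,\dots,p_M$ on $\mathbb R^P$ of degree at most $q$, and fix $D>0$. Suppose that*

$$J\ge\max\big\{1600\,q^2D^2,\;150\,(qDM)^{2/3}\big\}.$$

*Then with probability at least $1-2e^{-J/10}$ over $Z$, for every $A\in\mathrm{Ball}(D)$ there is a $\zeta\in\mathrm{Cap}(D)$ with*

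$$\operatorname{sign}p_i(Z\zeta)=\operatorname{sign}p_i(A)\qquad\text{for all }i\le M.$$

*Proof.* Consider any $n=4M$ polynomials $h_1,\dots,h_n$ of degree at most $q$. For $I\subseteq\{1,\dots,n\}$ put $K_I=\{w:h_i(w)\le0\text{ for all }i\in I\}$. We first prove the following.

> **Claim.** With probability at least $1-2e^{-J/10}$, every $K_I$ which meets $\mathrm{Ball}(D)$ also meets $Z\,\mathrm{Cap}(D)$.

*Step 1: regular families.* Suppose that $0$ is a regular value of $(h_i)_{i\in I}$ for every non-empty $I$. Let $X_I$ be the corresponding zero set.

If $K_I$ meets the ball, minimize $\|Z\zeta-w\|+\Lambda(1-\zeta_0)$ over $\mathbb S^J\times K_I$. The minimum is attained, and taking $\zeta=e_0$ shows that it is at most $D$. So a minimizer has $\zeta\in\mathrm{Cap}(D)$ and $r=\|Z\zeta-w\|\le D$. If $r=0$ we are done.

If $r>0$, let $I'=\{i\in I:h_i(w)=0\}$. This set is non-empty, since otherwise $w$ could move towards $Z\zeta$. Near $w$ the manifold $X_{I'}$ lies in $K_I$. The first-order conditions therefore produce a near miss of $X_{I'}$.

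We bound the probability of any near miss by Theorems (1) and (2). Since $\sum_k\binom nk\binom{a-1}{k-1}=\binom{n+a-1}a$, it is at most

$$2e^{-0.3J}\sum_{a\ge1}\binom{n+a-1}a\frac{(9qD)^a}{\sqrt{a!}}\;\le\;2e^{-0.3J}\exp\Big(\frac{81q^2D^2}{2\tau^2}\Big)(1-\tau)^{-n}$$

for any $\tau\in(0,1)$. Here we used $t^a/\sqrt{a!}\le e^{t^2/2}$ with $t=9qD/\tau$.

Choose $\tau=20qD/\sqrt J\le1/2$. The middle exponent is $81J/800<0.11J$. Also $(1-\tau)^{-n}\le e^{8\tau M}$, and $8\tau M=160qDM/\sqrt J\le0.09J$. This proves the claim for regular families.

*Step 2: arbitrary families.* By Sard's theorem there are vectors $t^{(j)}\to0$ with positive entries such that each family $(h_i-t_i^{(j)})_i$ is regular. By the reverse Fatou lemma, with probability at least $1-2e^{-J/10}$ the conclusion of the claim holds for infinitely many of these families.

On that event, suppose that $K_I$ meets the ball. Then so do all its relaxations. So for infinitely many $j$ some $\zeta^{(j)}\in\mathrm{Cap}(D)$ satisfies $h_i(Z\zeta^{(j)})\le t_i^{(j)}$ for all $i\in I$. The cap is compact, and any limit point $\zeta$ has $Z\zeta\in K_I$.

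*Step 3: signs.* For each integer $j\ge1$, apply the claim to the $4M$ polynomials $\pm p_i$ and $1/j\pm p_i$. With the same probability, its conclusion holds for infinitely many $j$.

Given $A$, choose such a $j$ with $1/j$ smaller than every non-zero $|p_i(A)|$. The inequalities of this family which $A$ satisfies then force the sign pattern of $A$. ∎

## A few observations on the (main) Theorem (3)

1. The subspace does not depend on the polynomials, and one event covers the whole ball. So $A$ may come from any training algorithm.
2. Zero signs are preserved too. If $A$ interpolates real-valued labels exactly, then so does a point of the subspace.
3. Suppose that the $p_i$ are homogeneous and that $A$ makes an angle at most $\theta<\pi/2$ with $B$. A positive multiple of $A$ lies within $\|B\|\sin\theta$ of $B$, and $\mathbb P[\|B\|^2>2P]\le e^{-P/7}$. So, at this extra cost in probability, $D^2=2P\sin^2\theta$ covers the entire cone.
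4. The rescaling of $B$ by $\zeta_0$ cannot be dropped. The set $\{\|w\|\le\sqrt P-3\}$ is typically at distance $O(1)$ from $B$. But the squared distance from $0$ to $B+\operatorname{range}(W)$ is $\chi^2_{P-J}$, so this affine subspace needs $J$ of order $\sqrt P$ to reach the set.

## The distance of training determines the intrinsic dimension

For a non-empty closed set $K$, put $\Delta(K)=\mathbb E\operatorname{dist}(B,K)$. Let $J^*(K)$ be the least $J\ge1$ for which $Z\mathbb S^J$ meets $K$ with probability at least $1/2$. This is a spherical form of the intrinsic dimension of Li et al. 2018.

### Theorem (4)

*Let $\mathcal L$ and $G$ be polynomials of degree at most $q$.*

*(a) Let $\delta\in(0,1)$, $\bar D=D+\sqrt{8\log(3/\delta)}$ and $J\ge1600q^2\bar D^2$. With probability at least $1-\delta$,*

$$\min\{\mathcal L(w):w\in Z\,\mathrm{Cap}(\bar D),\ G(w)\le0\}\;\le\;\min\{\mathcal L(w):w\in\mathrm{Ball}(D),\ G(w)\le0\},$$

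*where an empty minimum is $+\infty$.*

*(b) Every non-empty sublevel set $K=\{\mathcal L\le t\}$ satisfies*

$$c\,\Delta(K)^2\le J^*(K)\le Cq^2\big(\Delta(K)^2+1\big).$$

*Proof.* (a) Let $V$ be the right-hand side and put $t^*=\inf\{t:\mathbb P[V\le t]\ge\delta/3\}$. If $t^*=\infty$, then $\mathbb P[V<\infty]\le\delta/3$ and we are done. Otherwise

$$\mathbb P[V<t^*]\le\delta/3\le\mathbb P[V\le t^*].$$

So the fixed set $K=\{\mathcal L\le t^*,\,G\le0\}$ is within distance $D$ of $B$ with probability at least $\delta/3$. Gaussian concentration for the $1$-Lipschitz function $\operatorname{dist}(\cdot,K)$ gives $\Delta(K)\le D+\sqrt{2\log(3/\delta)}$. Applied again, it gives $\mathbb P[\operatorname{dist}(B,K)>\bar D]\le\delta/3$.

Apply Theorem (3) to $\mathcal L-t^*$ and $G$ with radius $\bar D$. It fails with probability at most $\delta/3$. Outside the three exceptional events, the left-hand side is at most $t^*\le V$.

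(b) The upper bound follows from Theorem (3) with $M=1$ and $D=\Delta(K)+2$, since $\mathbb P[\operatorname{dist}(B,K)>D]\le e^{-2}$.

The lower bound is of a classical kind, and we follow Schechtman 1989. Let $\psi=\operatorname{dist}(\cdot,K)$. Write two unit vectors as $u+v$ and $u-v$ with $u\perp v$. Given $Zu$, the difference $\psi(Zu+Zv)-\psi(Zu-Zv)$ is an odd, $2$-Lipschitz function of the independent Gaussian $Zv$. So $\psi(Z\zeta)$ has subgaussian increments on $\mathbb S^J$. Dudley's inequality gives

$$\mathbb E\min_\zeta\psi(Z\zeta)\ge\Delta(K)-C\sqrt J.$$

This minimum is $1$-Lipschitz in $Z$. If it vanishes with probability at least $1/2$, its mean is at most $\sqrt{2\log2}$. Hence $\Delta(K)\le C'\sqrt J$. ∎

Suppose that $K$ is a cone, and let $\theta$ be the smallest angle between $B$ and $K$, capped at $\pi/2$. Then $\Delta(K)=\mathbb E\|B\|\cdot\mathbb E\sin\theta$. So at fixed degree, *the intrinsic dimension has the order of $1+P(\mathbb E\sin\theta)^2$.*

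## Risk bounds on compressed and uncompressed nets

Let $S$ consist of $m$ i.i.d. examples $(\mathbf x_i,y_i)$ with $y_i=\pm1$, independent of $Z$. Write $L_0(f)=\mathbb P[yf(\mathbf x)\le0]$, and let $\hat L_0$ be its empirical version. Put $\hat L_{\rm sq}(f)=\frac1m\sum_i(f(\mathbf x_i)-y_i)^2$. We make the usual measurability assumptions.

### Theorem (5)

*Let the net have degree $q$, and fix $D>0$ and $\delta\in(0,1)$. In each part put $\varepsilon=C'J\log(2qm)/m$. Each part holds with probability at least $1-\delta$ over $(Z,S)$.*

*(a) Take $J=\lceil C(q^2D^2+(qDm)^{2/3}+\log\frac2\delta)\rceil$. For every $A\in\mathrm{Ball}(D)$ there is an $\tilde A\in Z\,\mathrm{Cap}(D)$ such that $f_A$ and $f_{\tilde A}$ have the same sign on all training inputs, and have different signs on a set of probability at most $\varepsilon$. Both nets have risk at most $2\hat L_0(f_A)+2\varepsilon$.*

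*(b) Take $J=\lceil Cq^2(D^2+\log\frac2\delta)\rceil$. Any minimizer $\tilde A$ of $\hat L_{\rm sq}$ over $Z\mathbb S^J$ satisfies*

$$L_0(f_{\tilde A})\le2\min_{A\in\mathrm{Ball}(D)}\hat L_{\rm sq}(f_A)+\varepsilon.$$

*Proof.* Any $M$ polynomials of degree at most $q$ in $n$ variables have at most $(8eqM)^n$ sign patterns (Warren 1968; Goldberg and Jerrum 1995). Condition on $Z$ and apply the relative deviation inequality (Anthony and Bartlett 1999, Theorem 5.7). With probability at least $1-\delta/3$,

$$L_0(f_{Z\zeta})\le2\hat L_0(f_{Z\zeta})+\varepsilon\qquad\text{for all }\zeta.\tag{2}$$

Part (b) follows from (2), the inequality $\hat L_0\le\hat L_{\rm sq}$, and Theorem (4)(a). The latter is applied conditionally on $S$, with $G=0$ and degree $2q$.

For (a), Theorem (3) applied conditionally on $S$ supplies $\tilde A$. Consider the sets $\{\operatorname{sign}f_A\ne\operatorname{sign}f_{Z\zeta}\}$, for $A\in\mathrm{Ball}(D)$ and $\zeta\in\mathbb S^J$. Let $\Pi$ be the number of their traces on $2m$ i.i.d. inputs.

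Apply the standard double-sample argument (Anthony and Bartlett 1999, Chapter 4) conditionally on $Z$. The probability that one of these sets has mass above $\varepsilon$ and avoids $S$ is at most $2\,\mathbb E\min\{1,\Pi\,2^{-\varepsilon m/2}\}$.

By Theorem (3) with $M=2m$ and Warren's bound, $\Pi\le(16eqm)^{2(J+1)}$ except with probability $2e^{-J/10}$. For large $C$ and $C'$ this proves the agreement statement. The risk bounds then follow from (2). ∎

## An extension to nets with analytic activations

Consider a net of depth $d\ge2$ with pre-activations $z_1=A_1\mathbf x$ and $z_{\ell+1}=A_{\ell+1}\phi(z_\ell)$, and with scalar output $z_d$. Each matrix entry is a distinct coordinate of $w$ multiplied by its initial standard deviation, which we take to be at most $1$.

Assume that $\phi$ is real on $\mathbb R$ and holomorphic with bounded derivative on the strip $|\operatorname{Im}z|<1$. This covers tanh, sigmoid, softplus, SiLU and GELU.

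### Theorem (6)

*Fix $m$ training examples, $D>0$, $R\ge1$ and $\varepsilon,\delta\in(0,1)$. Suppose that*

$$J\ge\Big(C_\phi\,dR\log\frac{2mPR(1+D)}{\varepsilon\delta}\Big)^{2(d-1)}\Big(D^2+\log\frac2\delta\Big),$$

*where $C_\phi$ depends only on $\phi$. With probability at least $1-\delta$ there is an $\tilde A\in Z\mathbb S^J$ such that*

$$\hat L_{\rm sq}(f_{\tilde A})^{1/2}\le\hat L_{\rm sq}(f_A)^{1/2}+\varepsilon$$

*for every $A\in\mathrm{Ball}(D)$ whose hidden pre-activations on the training inputs all lie in $[-R,R]$.*

*Proof.* Put $\bar D=D+\sqrt{8\log(6/\delta)}$. By Markov's inequality, $\|B\|^2+\|W\|_F^2/J\le4P/\delta$ with probability at least $1-\delta/2$. On this event all points of $\mathrm{Ball}(D)$ and $Z\,\mathrm{Cap}(\bar D)$ have norm at most $\beta=10\bar D\sqrt{P/\delta}$.

Let $L\ge1$ be a Lipschitz constant of $\phi$, and put $\eta=\varepsilon/(2d\sqrt P(L\beta)^d)$. Bernstein's theorem (Trefethen 2013, Theorem 8.2), with ellipse parameter $e^{1/(8R)}$, gives polynomials of degree $r$ within $O_\phi(R^2e^{-r/(8R)})$ of $\phi$ on $[-4R,4R]$. So error $\eta$ is achieved with $r=O_\phi(R\log(R/\eta))$.

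Let $\tilde z_\ell$ be the pre-activations of the net which uses this polynomial in place of $\phi$. If $\|w\|\le\beta$ and $\|\tilde z_\ell\|_\infty\le4R$, then

$$\|z_{\ell+1}-\tilde z_{\ell+1}\|\le\beta\big(L\|z_\ell-\tilde z_\ell\|+\sqrt P\,\eta\big).$$

So the error in any layer is at most $\varepsilon/2$, provided that all earlier $\tilde z_\ell$ lie in $[-4R,4R]$.

Let $N\le mP$ be the number of pairs consisting of a hidden neuron and a training input. Put $b=\lceil\log(N+1)\rceil$ and

$$G=\sum(\tilde z/2R)^{2b}-N,$$

where the sum is over these pairs. If $G\le0$, every hidden $\tilde z$ lies in $[-4R,4R]$, so the two nets agree to within $\varepsilon/2$ on the training inputs. For $A$ as in the theorem, induction over the layers gives $|\tilde z|\le2R$ at every hidden neuron, and hence $G(A)\le0$.

Increase $r$ if needed so that $r\ge\max\{2,b\}$. Then $G$ and the squared loss of the polynomial net have degree at most $4r^{d-1}$. Apply Theorem (4)(a) to them with failure probability $\delta/2$. Passing between the two nets costs $\varepsilon/2$ at $A$ and $\varepsilon/2$ at $\tilde A$. ∎

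## Comparison with earlier work

**Noise resilience.** The obvious compression $B+WW^\top(A-B)/J$ behaves like $A$ plus noise of variance $D^2/J$ in each weight. If the net tolerates noise of size $\sigma$, this suggests $J\approx D^2/\sigma^2$. That quantity is the complexity term of Mukherjee et al., who follow Neyshabur et al. 2017 in bounding $\sigma$ through the margin and the product of spectral norms. The compression of Arora et al. 2018 also rests on noise stability. For polynomial losses, Theorem (4) replaces $1/\sigma$ by $O(q)$, even when no noise at all is tolerated.

**Random subspaces.** Gordon 1988 gives a condition under which a random subspace misses an arbitrary set, and Larsen et al. 2022 apply it to subspace training. Amelunxen et al. 2014 prove the converse for convex cones, with a sharp threshold at $\mathbb E\operatorname{dist}(B,K)^2$. Barvinok 2007 uses random subspaces to approximate the maxima of a special class of polynomials. We know of no earlier converse which covers all polynomial sublevel sets and is free of $P$.

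**Curvature.** Bounding absolute curvatures by slicing and Bézout's theorem is the method of Lotz 2015. It was extended by Basu and Lerario 2021 and by Lezeau and Lotz 2026. Those bounds depend on the ambient dimension. Kane 2011 avoided this dependence for the surface area of a hypersurface by slicing with Gaussian circles, and Theorem (1) extends his idea to all codimensions and all orders of curvature. The step from curvature bounds to the *existence* of an intersection is supplied by Lemma (1) and Theorem (2).

Our constants are large, and $q$ grows exponentially with depth for non-linear polynomial activations. We claim neither numerically non-vacuous bounds nor an efficient way of finding $\tilde A$.

## Demonstration of optimality and of failure for ReLU

### Theorem (7)

*(a) For all $q\ge2$, $D>0$ and $M\ge1$, there are a dimension $P$ and $M$ polynomials of degree at most $q$ on $\mathbb R^P$ with the following property. If $J<c\max\{q^2D^2,(qDM)^{2/3}\}$, then with probability at least $1/2$ some sign pattern on $\mathrm{Ball}(D)$ does not occur on $Z\mathbb S^J$.*

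*(b) For every $m\ge2$ there are $m$ scalar inputs and a width $h=O(m^{5/2})$ with the following property. With probability at least $3/4$, the net $\sum_{j\le h}v_j\max\{0,u_jx+b_j\}$ realizes all $2^m$ labelings within $\mathrm{Ball}(5)$. Any linear subspace of weights which does so has dimension at least $cm/\log m$.*

*Proof.* (a) The smallest absolute value among $s$ independent standard Gaussians exceeds $t$ with probability at most $e^{-st\sqrt{2/\pi}}$. So its second moment is at most $\pi/s^2$.

Let $\mu_i=\prod_{l\le\lfloor q/2\rfloor}w_{il}$, using disjoint variables for different $i$. The set on which at least $n$ of the $\mu_i$ vanish is a finite union of subspaces of codimension $n$. Almost surely $Z\mathbb S^J$ misses it when $J<n$.

If $q^2D^2\ge M$, take $n=\lceil cq^2D^2\rceil$ and use copies of $\sum_{i\le n}\mu_i^2$. Zeroing the smallest variable of each $\mu_i$ has expected squared cost $O(n/q^2)$.

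If $q^2D^2<M$, take $n=\lceil c(qDM)^{2/3}\rceil\le M$ and use $\mu_1^2,\dots,\mu_M^2$. Split them into $n$ nearly equal groups and zero the smallest variable in each group. The expected squared cost is $O(n^3/(qM)^2)$.

The statement is vacuous unless $n\ge2$. In that case, for small $c$, both costs are at most $D^2/2$. Markov's inequality finishes the proof.

(b) Put $\xi=1/(40\sqrt m)$. Say that a neuron has *type* $\pm$ if $(v_j,u_j,b_j)$ is within $\xi$ of $(\pm1,1,0)$ in every coordinate. Choose $h=O(m/\xi^3)$ so that the expected number of each type lies in $[50m,51m]$. By Chebyshev's inequality, both numbers lie in $[2m,100m]$ with probability at least $0.95$.

Put $\eta=1/(100h)$ and take the inputs $x_i=i\eta/m$. With probability at least $0.99$, no neuron has a kink in $[0,\eta]$. The untyped neurons then sum to an affine function on $[0,\eta]$, whose two coefficients are linear in their $v_j$.

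Condition on all $(u_j,b_j)$ and on which neurons are typed. The untyped $v_j$ are then independent and centred, with variance at most $1.2$. Projecting them so that both coefficients vanish has expected squared cost at most $2.4$. So this cost is at most $24$ with probability at least $0.9$.

Next move every typed neuron to $(\pm1,1,-t_j)$, for any choice of $t_j\in[0,2\eta]$. The squared cost is at most $200m\cdot6\xi^2<1$. For each $i$, place two neurons of type $y_i$ at $t_j=x_i\pm\eta/m$ and two of type $-y_i$ at $t_j=x_i$. Together they equal $y_i\eta/m$ at $x_i$ and vanish at the other inputs. Give the remaining typed neurons $t_j=2\eta$. This realizes any labeling $(y_i)$ within distance $5$.

By Warren's bound, an $n$-dimensional subspace has at most $(8emh)^n$ activation patterns on these inputs. Each activation pattern allows at most $(16em)^n$ labelings. Reaching $2^m$ labelings therefore forces $n\ge cm/\log m$. ∎

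## References

Amelunxen, Dennis et al. (2014). "Living on the edge: phase transitions in convex programs with random data". In: *Information and Inference*.

Anthony, Martin and Peter Bartlett (1999). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Arora, Sanjeev et al. (2018). "Stronger generalization bounds for deep nets via a compression approach". In: *arXiv:1802.05296*.

Azaïs, Jean-Marc and Mario Wschebor (2009). *Level Sets and Extrema of Random Processes and Fields*. Wiley.

Barvinok, Alexander (2007). "Integration and optimization of multivariate polynomials by restriction onto a random subspace". In: *Foundations of Computational Mathematics*.

Basu, Saugata and Antonio Lerario (2021). "Hausdorff approximations and volume of tubes of singular algebraic sets". In: *arXiv:2104.05053*.

Goldberg, Paul and Mark Jerrum (1995). "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers". In: *Machine Learning*.

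Gordon, Yehoram (1988). "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$". In: *Geometric Aspects of Functional Analysis*.

Kane, Daniel (2011). "The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions". In: *Computational Complexity*.

Larsen, Brett et al. (2022). "How many degrees of freedom do we need to train deep networks: a loss landscape perspective". In: *ICLR*.

Lezeau, Paul and Martin Lotz (2026). "Tubular neighbourhoods of Pfaffian sets and applications to neural networks". In: *arXiv:2607.08370*.

Li, Chunyuan et al. (2018). "Measuring the intrinsic dimension of objective landscapes". In: *ICLR*.

Lotfi, Sanae et al. (2022). "PAC-Bayes compression bounds so tight that they can explain generalization". In: *NeurIPS*.

Lotz, Martin (2015). "On the volume of tubular neighborhoods of real algebraic varieties". In: *Proceedings of the AMS*.

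Marcus, Adam, Daniel Spielman and Nikhil Srivastava (2015). "Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem". In: *Annals of Mathematics*.

Morgan, Alexander and Andrew Sommese (1987). "A homotopy for solving general polynomial systems that respects m-homogeneous structures". In: *Applied Mathematics and Computation*.

Mukherjee, Anirbit, Pushpendre Rastogi, Dan Roy and Jun Yang. "Improving PAC-Bayes bounds for neural nets". Poster.

Neyshabur, Behnam et al. (2017). "A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks". In: *arXiv:1707.09564*.

Schechtman, Gideon (1989). "A remark concerning the dependence on $\varepsilon$ in Dvoretzky's theorem". In: *Geometric Aspects of Functional Analysis*.

Trefethen, Lloyd N. (2013). *Approximation Theory and Approximation Practice*. SIAM.

Warren, Hugh (1968). "Lower bounds for approximation by nonlinear manifolds". In: *Transactions of the AMS*.
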